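# Optimal regularity of multipliers for properly nondominated elements in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a variable ordering structure $\mathcal D$, Eichfelder and Gerlach scalarized properly nondominated elements by functionals $y\mapsto\ell(y)(y-\bar y)$. Their strictly positive multiplier $\ell(y)$ is chosen separately at each point. We determine how regular $\ell$ can be when the ordering cones are closed, pointed and convex. In a separable Hilbert space, let $\mathcal D$ have a bounded concave modulus of continuity $\theta$ with $\theta(1)\ge1$. Then one multiplier, independent of the feasible set, characterizes the properly nondominated elements in the sense of Henig, Benson and Borwein. Its modulus, jointly in $y$ and $\bar y$, is at most an absolute constant times $t\,(\int_t^\infty\theta(s)^2s^{-3}ds)^{1/2}$. In infinite dimensions this order is optimal for every such $\theta$. For Lipschitz ordering maps it is $t\sqrt{\ln(1/t)}$. In separable reflexive spaces we characterize the ordering maps which admit a continuous multiplier of this kind. Separability cannot be dropped.

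**Key Words:** vector optimization, variable ordering structure, proper efficiency, scalarization, selection, modulus of continuity

**Mathematics subject classifications:** 90C29, 90C48, 54C65

## 1 Introduction

A variable ordering structure assigns to each point $y$ of the objective space its own cone $\mathcal D(y)$ of dominated directions. The model goes back to Yu [13] and describes preferences which change with the values already attained. Scalarization replaces the resulting vector optimization problem by the minimization of a real-valued functional.

Proper optimality in the sense of Henig, Benson and Borwein was carried over to this setting by Eichfelder and Kasimbeyli [6], who scalarized with augmented dual cones. Eichfelder and Gerlach [4, Theorem 4.4] used the simpler functionals $y\mapsto\ell(y)(y-\bar y)$, with $\ell(y)$ strictly positive on $\mathcal D(y)$. They obtained a characterization in the sense of Henig, and separate necessary and sufficient conditions in the sense of Benson. For a fixed cone, later scalarizations based on nonlinear cone separation can be found in [8, 9].

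The multiplier $\ell$ in [4] comes from one application of a separation theorem for each feasible point. The construction therefore gives no continuity of $\ell$ or of the functional. Eichfelder and Ha [5] work with related functionals for Bishop-Phelps cones, but there $\ell$ and its regularity are part of the data. The topic of this paper is the regularity of $\ell$ that can be derived from that of $\mathcal D$.

This is a selection problem. Michael's theorem [10] gives continuous selections of closed convex sets, but no modulus. For a Lipschitz family of sets in a Hilbert space, metric projections give in general only the Hölder exponent $1/2$, cf. [3]. The Steiner point gives Lipschitz selections with a constant that grows with the dimension, and it has no infinite-dimensional analogue [11]. Approximate Lipschitz selections in Hilbert spaces are studied in [1]. These results do not identify the optimal dimension-free modulus. In addition, the set of strictly positive functionals is not closed and may have empty interior.

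For closed pointed convex cones in a separable Hilbert space, we show that a modulus $\theta$ of $\mathcal D$ yields multipliers whose modulus has the order
$$\hat\theta(t):=t\Big(\int_t^\infty\frac{\theta(s)^2}{s^3}\,ds\Big)^{1/2}.\tag{1}$$
We also show that in infinite dimensions no better order is possible, whatever $\theta$ is. We need no bounded bases, no interior points of the cones or their duals, and no convexity of the feasible set. In separable normed spaces we obtain continuous multipliers if the dual cones vary lower semicontinuously. Separability and continuity of $\mathcal D$ are not assumed in [4], and we show in which sense they are needed here.

Section 2 fixes the notation. In Section 3 we prove a selection theorem and its optimality, using ideas of Ball [2] and Enflo [7]. Section 4 contains the scalarization results. The main ones are Theorems 4.4, 4.5 and 4.6.

## 2 Preliminaries

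Let $Y$ be a real normed space with dual $Y^*$. The closed unit ball of the space under consideration is denoted by $B$, and Hilbert spaces are identified with their duals. For a cone $K$ we put
$$K^*:=\{l\in Y^*\mid l\ge0\text{ on }K\},\qquad K^\#:=\{l\in Y^*\mid l>0\text{ on }K\setminus\{0\}\}.$$
We write $\operatorname{cone}(\Omega):=\{\lambda y\mid\lambda\ge0,\ y\in\Omega\}$, and $\operatorname{haus}$ denotes the Hausdorff distance. The contingent cone $T(\Omega,\bar y)$ is a closed subset of $\operatorname{cl}(\operatorname{cone}(\Omega-\{\bar y\}))$.

Throughout, an *ordering map* is a map $\mathcal D\colon Y\to2^Y$ whose values are **closed, pointed, nontrivial convex cones**. For a nonempty set $A\subseteq Y$ let $M:=\bigcup_{a\in A}(\{a\}+\mathcal D(a))$. We use the following notions from [13, 6, 4].

**Definition 2.1.** Let $\bar y\in A$.

(a) $\bar y$ is a *nondominated element* of $A$ if $\bar y\notin\{y\}+\mathcal D(y)$ for all $y\in A\setminus\{\bar y\}$. It is a *minimal element* if $\bar y\notin\{y\}+\mathcal D(\bar y)$ for all these $y$.

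(b) $\bar y\in\operatorname{ndGHe}(A,\mathcal D)$ (Henig) if there are convex cones $\mathcal K(y)$, $y\in Y$, with $\mathcal D(y)\setminus\{0\}\subseteq\operatorname{int}(\mathcal K(y))$ such that $\bar y\notin\{y\}+\mathcal K(y)$ for all $y\in A\setminus\{\bar y\}$.

(c) $\bar y\in\operatorname{ndBe}(A,\mathcal D)$ (Benson) if $\bar y$ is a nondominated element of $\{\bar y\}+\operatorname{cl}(\operatorname{cone}(M-\{\bar y\}))$.

(d) $\bar y\in\operatorname{ndBo}(A,\mathcal D)$ (Borwein) if $\bar y$ is a nondominated element of $\{\bar y\}+T(M,\bar y)$.

For a map $\ell\colon Y\to Y^*$ let $\varphi_{\bar y}(y):=\ell(y)(y-\bar y)$. Our starting point is the following result.

**Theorem 2.2** ([4, Theorem 4.4(i),(ii)]). *An element $\bar y\in A$ belongs to $\operatorname{ndGHe}(A,\mathcal D)$ if and only if some map $\ell\colon Y\to Y^*$ satisfies*
$$\ell(y)\in\mathcal D(y)^\#\quad\text{and}\quad\varphi_{\bar y}(y)>0\qquad\text{for all }y\in A\setminus\{\bar y\}.\tag{2}$$

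Only the sufficiency will be used below.

A *modulus* is a bounded, continuous, concave, nondecreasing function $\theta$ on $[0,\infty)$ with $\theta(0)=0$ and $\theta(1)\ge1$. We put $\theta_\infty:=\sup\theta$. By concavity, $\theta(t)/t$ is nonincreasing, $\theta(t)\ge\min\{t,1\}$, and $\theta$ is strictly increasing as long as it is below $\theta_\infty$.

From (1) we get $\hat\theta(t)^2=\int_1^\infty\theta(ts)^2s^{-3}ds$. Hence $\hat\theta$ is bounded and nondecreasing, it tends to $0$ at $0$, and $\theta\le\sqrt2\,\hat\theta$. Moreover, $\hat\theta(t)/t$ is nonincreasing. The Lipschitz case is
$$\theta(t)=\min\{t,1\},\qquad\hat\theta(t)=t\sqrt{\ln(1/t)+1/2}\quad(0<t\le1).$$

A map is called *$\omega$-continuous* if its values at any two points at distance $t>0$ are at distance at most $\omega(t)$. For bounded sets the distance is $\operatorname{haus}$. For closed convex cones in a Hilbert space it is
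$$\rho(C,C'):=\operatorname{haus}(C\cap B,C'\cap B).$$
Since $\rho\le1$, every uniformly continuous ordering map is $\theta$-continuous for some modulus $\theta$.

The projection onto a closed convex cone does not increase the norm, so $\operatorname{dist}(v,C\cap B)=\operatorname{dist}(v,C)$ for $v\in B$. We also use
$$\operatorname{dist}(-v,C)=\max_{u\in C^*\cap B}\langle u,v\rangle\qquad\text{and}\qquad\rho(C^*,C'^*)=\rho(C,C').\tag{3}$$
The first identity follows from Moreau's decomposition. The second is due to Walkup and Wets [12].

## 3 Selections in Hilbert spaces

In the next two statements, $X$ is a nonempty subset of a Hilbert space and $H$ is a Hilbert space. The proof of the first one adapts the duality and resolvent argument of Ball's extension theorem [2]. What matters for us is that the *square* of the Lipschitz constant grows additively.

**Lemma 3.1.** *Let $\varepsilon>0$, let $g\colon X\to H$ be $L$-Lipschitz, and let $f\colon X\to H$ satisfy $\|f(x)-g(x)\|\le\delta$ on $X$. Let $Q(x)$ be the closure of the set of all finite convex combinations $\sum_i\mu_if(x_i)$ with $x_i\in X$ and $\sum_i\mu_i\|x-x_i\|^2\le\varepsilon^2$. Then*
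$$Q(x)\subseteq\{g(x)\}+(\delta+L\varepsilon)B,$$
*and $Q$ has a selection with Lipschitz constant at most $L':=(L^2+2\delta^2/\varepsilon^2)^{1/2}$.*

*Proof.* The inclusion follows from $\sum_i\mu_i\|x-x_i\|\le\varepsilon$. Thus $Q(x)$ is nonempty, convex and weakly compact. The Lipschitz inequalities define closed sets in the product of the weak topologies. By Tychonoff's theorem we may therefore assume that $X$ is finite, with at least two points.

For a stochastic matrix $R=(R_{xz})_{x,z\in X}$ write $Rf(x):=\sum_zR_{xz}f(z)$. Consider the continuous convex functions
$$a_x(R):=\sum_zR_{xz}\|x-z\|^2-\varepsilon^2,\qquad b_{xz}(R):=\|Rf(x)-Rf(z)\|^2-L'^2\|x-z\|^2,$$
indexed by the points and by the two-point subsets of $X$. If all of them are nonpositive at some $R$, then $Rf$ is the required selection.

Assume that there is no such $R$. The set of vectors which majorize $(a(R),b(R))$ for some $R$ is closed and convex, and it does not contain $0$. Separation gives weights $\nu_x,w_{xz}\ge0$ with
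$$\min_R\Big(\sum_x\nu_xa_x(R)+\sum_{\{x,z\}}w_{xz}b_{xz}(R)\Big)>0.\tag{4}$$
After a small perturbation and a rescaling, all weights are positive and $\sum_x\nu_x=1$.

For maps $u,u'$ from $X$ into a Hilbert space put $\langle u,u'\rangle_\nu:=\sum_x\nu_x\langle u(x),u'(x)\rangle$ and
$$\Delta u(x):=\frac1{\nu_x}\sum_{z\ne x}w_{xz}(u(x)-u(z)),\qquad\mathcal E(u):=\langle u,\Delta u\rangle_\nu=\sum_{\{x,z\}}w_{xz}\|u(x)-u(z)\|^2.$$
The operator $\Delta$ is self-adjoint and positive semidefinite. Let $\iota(x):=x$, $\tau:=\varepsilon^2/(2\mathcal E(\iota))$ and $R:=(I+\tau\Delta)^{-1}$.

The matrix $R$ fixes the constants. If $u=Rv$ with a real function $v\ge0$, then $\Delta u\le0$ at a minimum point of $u$, and so $u=v-\tau\Delta u\ge0$ there. Hence $R$ is stochastic. It is self-adjoint, and $I-R\le\tau\Delta$ as quadratic forms. Therefore
$$\sum_{x,z}\nu_xR_{xz}\|x-z\|^2=2\langle\iota,(I-R)\iota\rangle_\nu\le2\tau\mathcal E(\iota)=\varepsilon^2.$$
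Furthermore, $Rf$ minimizes $u\mapsto\|u-f\|_\nu^2+\tau\mathcal E(u)$. Comparison with $u=g$ gives
$$\mathcal E(Rf)\le\mathcal E(g)+\delta^2/\tau\le L'^2\mathcal E(\iota).$$
The last two inequalities contradict (4). □

We now apply the lemma on a sequence of scales.

**Theorem 3.2.** *Let $\theta$ be a modulus and let $F\colon X\to2^H$ be $\theta$-continuous with nonempty, bounded, closed and convex values. Then $F$ has a $60\hat\theta$-continuous selection.*

*Proof.* Let $\theta_n:=2^{-n-1}\theta_\infty$ for $n\ge-1$. Define $\varepsilon_n$ by $\theta(\varepsilon_n)=\theta_n$ for $n\ge0$, and put $\varepsilon_{-1}:=\infty$. Concavity gives $\varepsilon_{n+1}\le\varepsilon_n/2$.

We construct $L_n$-Lipschitz maps $g_n$ with $\operatorname{dist}(g_n(x),F(x))\le\theta_n$ on $X$. Let $g_{-1}$ be constant, equal to a point of some value of $F$, and let $L_{-1}:=0$. Given $g_{n-1}$, let $f(x)$ be the projection of $g_{n-1}(x)$ onto $F(x)$. Lemma 3.1 with $\delta=2\theta_n$ and $\varepsilon=\varepsilon_n$ yields $g_n$ with
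$$L_n^2=L_{n-1}^2+8\theta_n^2/\varepsilon_n^2,\qquad\|g_n-g_{n-1}\|_\infty\le2\theta_n+L_{n-1}\varepsilon_n.$$
The bound on the distance to $F(x)$ holds because each combination defining $Q(x)$ satisfies
$$\operatorname{dist}\Big(\sum_i\mu_if(x_i),F(x)\Big)\le\sum_i\mu_i\theta(\|x-x_i\|)\le\theta(\varepsilon_n).$$

For $m>n$ we have $L_{m-1}\le L_n+3\sum_{n<k<m}\theta_k/\varepsilon_k$. Using $\sum_{m>k}\varepsilon_m\le2\varepsilon_{k+1}\le\varepsilon_k$, we obtain
$$\sum_{m>n}\|g_m-g_{m-1}\|_\infty\le2L_n\varepsilon_{n+1}+5\sum_{k>n}\theta_k=2L_n\varepsilon_{n+1}+10\theta_{n+1}.$$
So $(g_n)$ converges uniformly to a selection $s$ of $F$.

Let $t=\|x-z\|>0$ and choose $n\ge-1$ with $\varepsilon_{n+1}\le t<\varepsilon_n$. Comparing $s$ with $g_n$ gives
$$\|s(x)-s(z)\|\le5L_nt+20\theta(t).$$
The intervals $(\varepsilon_k,2\varepsilon_k)$, $0\le k\le n$, are disjoint subsets of $(t,\infty)$. The integral of $\theta(r)^2r^{-3}$ over the $k$-th one is at least $\frac38\theta_k^2/\varepsilon_k^2$. Thus $L_n^2t^2\le\frac{64}3\hat\theta(t)^2$, and $\|s(x)-s(z)\|\le(25+20\sqrt2)\hat\theta(t)\le60\hat\theta(t)$. □

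For the lower bound we need convex sets which move slowly in the $\ell_1$-norm and are nevertheless far apart at distant points.

**Lemma 3.3.** *For each $n$ there are nonempty closed convex subsets $K(p)$, $p\in\mathbb R^n$, of the unit ball of $L^2(\mathbb R^n)$ such that:*

(i) $\operatorname{haus}(K(p),K(q))\le2\|p-q\|_1$.

(ii) *If $\|p-q\|_1=2$, then $\|u-u'\|\ge1/3$ for all $u\in K(p)$ and $u'\in K(q)$.*

*Proof.* Let $\Phi(p)(\xi):=\prod_i\sqrt2\,e^{p_i-\xi_i}\mathbf 1_{\{\xi_i\ge p_i\}}$. Then $\langle\Phi(p),\Phi(q)\rangle=e^{-\|p-q\|_1}$, so $\Phi$ is a continuous map into the unit sphere. Let $K(p)$ be the closed convex hull of the vectors $\int_0^1\Phi(\gamma(s))\,ds$, where $\gamma\colon[0,1]\to(\mathbb R^n,\|\cdot\|_1)$ is $1$-Lipschitz and $\gamma(0)=p$.

(i) We may assume $0<h:=\|p-q\|_1<1$. Given a path $\gamma$ starting at $p$, go linearly from $q$ to $p$ during $[0,h]$ and then follow $s\mapsto\gamma(s-h)$. The integrals along the two paths differ by at most $2h$. Now pass to closed convex hulls and use symmetry.

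(ii) We have $\langle u,\Phi(p)\rangle\ge\int_0^1e^{-s}ds$ and $\langle u',\Phi(p)\rangle\le\int_0^1e^{s-2}ds$. The difference of these bounds is $(1-e^{-1})^2>1/3$. □

**Theorem 3.4.** *Let $\theta$ be a modulus and let $\omega\colon(0,\infty)\to(0,\infty)$ be nondecreasing with $\liminf_{t\downarrow0}\omega(t)/\hat\theta(t)=0$. Then there are infinite-dimensional separable Hilbert spaces $Z,H$ and a map $F\colon Z\to2^H$ such that:*

(i) *Each $F(z)$ is a nonempty closed convex subset of $\frac13B$, and $F(z)-F(z)$ spans a dense subspace of $H$.*

(ii) *$F$ is $8\theta$-continuous.*

(iii) *For no $C>0$ does $F$ have a $C\omega$-continuous selection on a nonempty open set.*

*Proof.* If $\pi4^{-N}\le t<4\pi4^{-N}$, then $\omega(\pi4^{-N})\le\omega(t)$ and $\hat\theta(t)\le4\pi\hat\theta(4^{-N})$. Hence there is an infinite set $\mathcal N$ of positive integers along which
$$\omega(\pi4^{-N})/\hat\theta(4^{-N})\to0.\tag{5}$$
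Passing to a subset, we assume $\theta(2^{-N})\le1/4$ on $\mathcal N$. We also assume that consecutive elements $N<N'$ satisfy $N'>2N$ and $\theta(2^{-N'})^2\le\frac12\theta(4^{-N})^2$.

Let $J:=\bigcup_{N\in\mathcal N}\{N,\dots,2N\}$. For $j\in J$ with successor $j^+$ in $J$, define $c_j>0$ by $c_j^2:=\theta(2^{-j})^2-\theta(2^{-j^+})^2$. For $N\in\mathcal N$ and $N\le k\le2N$ we then have
$$\sum_{j\in J,\ j\ge k}c_j^2=\theta(2^{-k})^2\le2\sum_{j=k}^{2N}c_j^2.\tag{6}$$

Fix $N\in\mathcal N$ and put $n:=4^N$ and $\lambda:=4^{-N}$. For $x\in\mathbb R^n$ and $N\le j\le2N$ define
$$r(x):=\lambda\Big(\sum_i\sin^2\frac{x_i}\lambda\Big)^{1/2},\qquad P(x):=\lambda^2\Big(\cos\frac{x_i}\lambda\Big)_{i=1}^n,$$
$$\Gamma_j(x):=\max\{0,1-4^jr(x)^2\}\,K(4^jP(x))\subseteq H_j:=L^2(\mathbb R^n).$$
Let $Z:=\bigoplus_{N\in\mathcal N}\mathbb R^{4^N}$ and $H:=\bigoplus_{j\in J}H_j$ be the Hilbert sums. For $z=(z_N)\in Z$ put
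$$F(z):=\prod_{N\in\mathcal N}\ \prod_{j=N}^{2N}c_j\big(\Gamma_j(z_N)+\tfrac1{24}B\big).$$

(i) Each factor is weakly compact and convex, and it contains a ball of $H_j$. By (6), all elements of $F(z)$ have norm at most $\frac{25}{24}\cdot\frac14<\frac13$.

(ii) Let $t:=\|z-z'\|>0$, $t_N:=\|z_N-z_N'\|$ and $r_N:=\min\{r(z_N),r(z_N')\}$. Since $r$ is $1$-Lipschitz, $|r(z_N)^2-r(z_N')^2|\le2r_Nt_N+t_N^2$. Taylor's formula and the Cauchy-Schwarz inequality give $\|P(z_N)-P(z_N')\|_1\le r_Nt_N+t_N^2/2$. By Lemma 3.3(i), for $N\le j\le2N$,
$$d_j:=\operatorname{haus}(\Gamma_j(z_N),\Gamma_j(z_N'))\le\min\{2,\ 4^j(4r_Nt_N+2t_N^2)\}.$$
Moreover, $d_j=0$ if $2^jr_N\ge1$.

We have $\operatorname{haus}(F(z),F(z'))^2\le\sum_jc_j^2d_j^2$. By (6), the indices with $2^jt\ge1$ contribute at most $4\theta(t)^2$. For the other indices, $c_j\le\theta(2^{-j})\le2^{-j}\theta(t)/t$, and so
$$c_jd_j\le\frac{\theta(t)}t\Big(4t_N\,(2^jr_N)\mathbf 1_{\{2^jr_N<1\}}+2t\,(2^jt)\Big).$$
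For any $a\ge0$, the sum of $(2^ja)^2$ over the $j$ with $2^ja<1$ is at most $4/3$. Also $\sum_Nt_N^2=t^2$. By the triangle inequality in $\ell_2$, these indices contribute at most $\frac43(4+2)^2\theta(t)^2$. The total is at most $52\,\theta(t)^2$.

(iii) Let $u=(c_ju_j)_{j\in J}$ be a selection of $F$ on a nonempty open set $O$. Choose $z^0\in O$ with only finitely many nonzero blocks. The cube $\{0,\pi\lambda\}^n$ in the $N$-th block has diameter $\pi2^{-N}$. For large $N\in\mathcal N$ we thus have $z^0_N=0$, and the translate of this cube by $z^0$ lies in $O$.

Let $\mathbb E$ denote the mean over the vertices $z$ of the translated cube. Let $z^I$ be the vertex obtained from $z$ by switching the coordinates in $I\subseteq\{1,\dots,n\}$. Enflo's inequality [7] states that
$$\mathbb E\|u_j(z)-u_j(z^I)\|^2\le\sum_{i\in I}\mathbb E\|u_j(z)-u_j(z^{\{i\}})\|^2.\tag{7}$$
Indeed, in terms of Walsh coefficients the two sides are $4\sum_{|S\cap I|\text{ odd}}\|\hat u_j(S)\|^2$ and $4\sum_S|S\cap I|\,\|\hat u_j(S)\|^2$.

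Let $N\le j\le2N$ and $|I|=4^{2N-j}\le n$. The function $r$ vanishes at the vertices, and $4^j\|P(z_N)-P(z^I_N)\|_1=2$. By Lemma 3.3(ii),
$$\|u_j(z)-u_j(z^I)\|\ge\tfrac13-\tfrac2{24}=\tfrac14.$$
Average (7) over all such $I$. It follows that the mean of $\|u_j(z)-u_j(z')\|^2$ over the edges $\{z,z'\}$ is at least $1/(16|I|)=4^j\lambda^2/16$.

Put $b_k:=4^k\theta(2^{-k})^2$. By (6), $\sum_{k=N}^{2N}b_k\le\frac83\sum_{j=N}^{2N}4^jc_j^2$. Hence some edge satisfies
$$\|u(z)-u(z')\|^2\ge\frac{\lambda^2}{16}\sum_{j=N}^{2N}4^jc_j^2\ge\frac{3\lambda^2}{128}\sum_{k=N}^{2N}b_k.$$
The sequence $(b_k)_{k\ge0}$ is nondecreasing with $b_0\ge1$. The integral of $\theta(s)^2s^{-3}$ over $[2^{-k},2^{1-k}]$ is at most $b_k$. Therefore
$$\frac{\hat\theta(\lambda)^2}{\lambda^2}\le\sum_{k=1}^{2N}b_k+\frac{\theta_\infty^2}2\le(2+\theta_\infty^2)\sum_{k=N}^{2N}b_k.$$
So $\|u(z)-u(z')\|\ge\kappa\,\hat\theta(4^{-N})$ with $\kappa>0$ independent of $N$, while $\|z-z'\|=\pi4^{-N}$. By (5), $u$ is not $C\omega$-continuous for any $C$. □

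## 4 Scalarization results

We look for one map which supplies the multipliers for all sets $A$ and all elements $\bar y$.

**Definition 4.1.** A bounded map $\mathcal L\colon Y\times Y\to Y^*$ is a *universal multiplier* for $\mathcal D$ if
$$\mathcal L(y,\bar y)\in\mathcal D(y)^\#\quad\text{and}\quad\mathcal L(y,\bar y)(y-\bar y)>0\qquad\text{whenever }\bar y\notin\{y\}+\mathcal D(y),$$
and $\mathcal L(y,\bar y)=0$ otherwise.

### 4.1 Characterizing nondominated elements

We begin with continuity. We use Michael's theorem [10] in the following form. A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through each point of its graph.

**Theorem 4.2.** *Let $Y$ be a separable normed space. Consider the following statements:*

(i) *The map $y\mapsto\mathcal D(y)^*$ is lower semicontinuous for the norm of $Y^*$.*

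(ii) *$\mathcal D$ has a continuous universal multiplier.*

(iii) *If $y_n\to y$, $d_n\in\mathcal D(y_n)$ and $d_n\to d$ weakly, then $d\in\mathcal D(y)$.*

*Then* (i) ⇒ (ii) ⇒ (iii). *If $Y$ is reflexive, all three statements are equivalent.*

*Proof.* (i) ⇒ (ii). Let $W:=\{(y,v)\mid-v\notin\mathcal D(y)\}$. For $(y_0,v_0)\in W$, separation gives $l\in\mathcal D(y_0)^*$ with $l(v_0)>0$. Take a continuous selection $s$ of $\mathcal D(\cdot)^*$ with $s(y_0)=l$ and divide it by $\max\{1,\|s(\cdot)\|\}$. The set $\{(y,v)\mid s(y)(v)>0\}$ is an open subset of $W$ containing $(y_0,v_0)$. By separability, countably many such sets cover $W$. Let $s_1,s_2,\dots$ be the corresponding selections, and put
$$\sigma(y):=\sum_i2^{-i}s_i(y),\qquad m(y,v):=\sum_i2^{-i}\min\{1,\max\{0,s_i(y)(v)\}\}\,s_i(y).$$
Both maps are continuous with values in $\mathcal D(y)^*\cap B$.

If $v\in\mathcal D(y)\setminus\{0\}$, then $(y,v)\in W$ by pointedness. Hence $\sigma(y)\in\mathcal D(y)^\#$. The number $q(y,v):=m(y,v)(v)$ is positive on $W$, and $m$ vanishes outside $W$. With $v=y-\bar y$, the map
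$$\mathcal L(y,\bar y):=m(y,v)+\frac{q(y,v)}{1+\|v\|}\,\sigma(y)$$
is continuous, has norm at most $2$, and satisfies $\mathcal L(y,\bar y)(v)\ge q(y,v)/(1+\|v\|)$. It is therefore a universal multiplier.

(ii) ⇒ (iii). If $d\notin\mathcal D(y)$, put $\bar y:=y+d$. Then $0\le\mathcal L(y_n,\bar y)(d_n)\to\mathcal L(y,\bar y)(d)<0$, which is impossible.

(iii) ⇒ (i) for reflexive $Y$. If (i) fails, there are $y_n\to y$, $l\in\mathcal D(y)^*$ and $\varepsilon>0$ with $\operatorname{dist}(l,\mathcal D(y_n)^*)>\varepsilon$. Separation and the bipolar theorem give unit vectors $d_n\in\mathcal D(y_n)$ with $l(d_n)\le-\varepsilon$. A subsequence converges weakly to some $d$, and $d\in\mathcal D(y)$ by (iii). This contradicts $l(d)\le-\varepsilon$. □

For the quantitative result we replace the strict inequality in (2) by a closed condition which depends on the data in a Lipschitz way.

**Lemma 4.3.** *For a closed convex cone $C$ in a Hilbert space and $v\in B$ let $d:=\operatorname{dist}(-v,C)$ and*
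$$G(C,v):=d\cdot\{e\in C^*\cap B\mid\langle e,v\rangle\ge d/2\}.$$
*This set is nonempty, closed and convex. Let $C',v',d'$ be a second such triple and $\eta:=\rho(C,C')+\|v-v'\|$. Then $|d-d'|\le\eta$ and $\operatorname{haus}(G(C,v),G(C',v'))\le8\eta$.*

*Proof.* Nonemptiness and $|d-d'|\le\eta$ follow from (3). We may assume $\eta>0$. Let $e\in C^*\cap B$ with $\langle e,v\rangle\ge d/2$. By (3) there are $e_1,e_2\in C'^*\cap B$ with $\|e-e_1\|\le\rho(C,C')$ and $\langle e_2,v'\rangle=d'$. Then
$$\langle e_1,v'\rangle\ge d/2-\eta\ge(d'-3\eta)/2.$$
Put $\mu:=3\eta/(d'+3\eta)$ and $e':=(1-\mu)e_1+\mu e_2$. We obtain $\langle e',v'\rangle\ge d'/2$, so $d'e'\in G(C',v')$. As $d'\le1$,
$$\|de-d'e'\|\le|d-d'|+\|e-e_1\|+2\mu d'\le8\eta.$$
Symmetry completes the proof. □

The multiplier in the next theorem also measures how far $y$ is from dominating $\bar y$. Products of Hilbert spaces carry their Hilbert norm.

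**Theorem 4.4.** *There is an absolute constant $c$ with the following property. Let $Y$ be a separable Hilbert space, $\theta$ a modulus and $\mathcal D$ a $\theta$-continuous ordering map. Then $\mathcal D$ has a $c\hat\theta$-continuous universal multiplier $\mathcal L$ such that, for all $y,\bar y\in Y$,*
$$\tfrac14\,\psi(y,\bar y)\le\langle\mathcal L(y,\bar y),y-\bar y\rangle\le\tfrac54\,\psi(y,\bar y),\qquad\text{where }\ \psi(y,\bar y):=\frac{\operatorname{dist}(\bar y-y,\mathcal D(y))^2}{\max\{1,\|y-\bar y\|\}}.\tag{8}$$

*Proof.* On $X:=Y\times B$ let $d(y,v):=\operatorname{dist}(-v,\mathcal D(y))$ and $F(y,v):=G(\mathcal D(y),v)$. For two points of $X$ at distance $t$, the number $\eta$ in Lemma 4.3 is at most $\theta(t)+\min\{t,2\}\le3\theta(t)$. So $d$ is $3\theta$-continuous and $F$ is $24\theta$-continuous. Theorem 3.2 gives a $1440\hat\theta$-continuous map $s$ with
$$s(y,v)\in\mathcal D(y)^*,\qquad\|s(y,v)\|\le d(y,v)\le1,\qquad\tfrac12d(y,v)^2\le\langle s(y,v),v\rangle\le d(y,v)^2.$$
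The last inequality uses (3).

Let $(v_i)_{i\ge1}$ be dense in $B$ and put $\sigma(y):=\sum_i2^{-i}s(y,v_i)$. This map is $1440\hat\theta$-continuous and $\sigma(y)\in\mathcal D(y)^*\cap B$. Let $w\in\mathcal D(y)$ be a unit vector. As $\mathcal D(y)$ is closed and pointed, $d(y,w)>0$, and hence $\langle s(y,w),w\rangle>0$. By continuity, $\langle s(y,v_i),w\rangle>0$ for some $i$. Thus $\sigma(y)\in\mathcal D(y)^\#$.

Let $v:=(y-\bar y)/\max\{1,\|y-\bar y\|\}$, which is the projection of $y-\bar y$ onto $B$. Define
$$\mathcal L(y,\bar y):=s(y,v)+\tfrac14d(y,v)^2\sigma(y).$$
Then $\langle\mathcal L(y,\bar y),v\rangle$ lies between $\frac14d(y,v)^2$ and $\frac54d(y,v)^2$. This is (8), by positive homogeneity of the distance to a cone. If $\bar y\in\{y\}+\mathcal D(y)$, then $d(y,v)=0$ and $\mathcal L(y,\bar y)=0$. Otherwise $d(y,v)>0$ and $\mathcal L(y,\bar y)\in\mathcal D(y)^\#$.

Finally, the map $(y,\bar y)\mapsto(y,v)$ is $2$-Lipschitz, and $s$, $d$ and $\sigma$ are bounded by $1$. The asserted modulus follows from $\theta\le\sqrt2\,\hat\theta$ and $\hat\theta(2t)\le2\hat\theta(t)$. □

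We can now characterize the three kinds of properly nondominated elements. We treat two settings together:

- **(N)** $Y$ is a separable normed space and $\mathcal D(\cdot)^*$ is lower semicontinuous. A map $\ell\colon Y\to Y^*$ is called *regular* if it is bounded and continuous.
- **(H)** $Y$ is a separable Hilbert space and $\mathcal D$ is $\theta$-continuous for a modulus $\theta$. A map $\ell$ is called *regular* if it is bounded and $C\hat\theta$-continuous for some $C$.

Let $\mathcal L$ be the universal multiplier from Theorem 4.2 or Theorem 4.4, respectively.

**Theorem 4.5.** *Assume* (N) *or* (H), *and let $\bar y\in A$.*

(i) *$\bar y\in\operatorname{ndGHe}(A,\mathcal D)$ if and only if some regular map $\ell$ satisfies (2). This is also equivalent to $\bar y$ being a nondominated element of $A$.*

(ii) *Let $S:=\{\bar y\}+\operatorname{cone}(M-\{\bar y\})$. Then $\bar y\in\operatorname{ndBe}(A,\mathcal D)$ if and only if some regular map $\ell$ satisfies*
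$$\ell(y)\in\mathcal D(y)^\#\ \text{ for all }y\in\operatorname{cl}(S)\setminus\{\bar y\}\qquad\text{and}\qquad\varphi_{\bar y}\ge0\text{ on }S.\tag{9}$$

(iii) *Let $S:=\{\bar y\}+T(M,\bar y)$. Then $\bar y\in\operatorname{ndBo}(A,\mathcal D)$ if and only if some regular map $\ell$ satisfies (9).*

*In all three cases one can take $\ell=\mathcal L(\cdot,\bar y)$. In* (ii) *and* (iii) *one can also choose a regular $\ell$ with $\ell(y)\in\mathcal D(y)^\#$ for all $y\in Y\setminus\{\bar y\}$ and $\varphi_{\bar y}>0$ on $\operatorname{cl}(S)\setminus\{\bar y\}$.*

*Proof.* (i) Every element of $\operatorname{ndGHe}(A,\mathcal D)$ is nondominated. If $\bar y$ is nondominated, then $\ell=\mathcal L(\cdot,\bar y)$ satisfies (2) by Definition 4.1. By Theorem 2.2, (2) implies $\bar y\in\operatorname{ndGHe}(A,\mathcal D)$.

(ii), (iii) In both cases, proper optimality means that $\bar y$ is a nondominated element of $\operatorname{cl}(S)$. Suppose that (9) holds. By continuity, $\varphi_{\bar y}\ge0$ on $\operatorname{cl}(S)$. A point $y\in\operatorname{cl}(S)$ with $\bar y-y\in\mathcal D(y)\setminus\{0\}$ would have $\varphi_{\bar y}(y)<0$, so there is no such point.

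Conversely, let $\bar y$ be nondominated in $\operatorname{cl}(S)$. Then $\mathcal L(\cdot,\bar y)$ satisfies (9), with $\varphi_{\bar y}>0$ on $\operatorname{cl}(S)\setminus\{\bar y\}$. For the last assertion take
$$\ell(y):=\mathcal L(y,\bar y)+\min\{1,\operatorname{dist}(y,S)\}\,\sigma(y),$$
where $\sigma$ is the regular selection of $\mathcal D(\cdot)^\#$ from the proof of Theorem 4.2 or Theorem 4.4. □

Under (N) or (H), part (i) strengthens [4, Theorem 4.4(ii)]. Part (ii) joins the sufficient condition [4, Theorem 4.4(iii)] and the necessary conditions [4, Theorem 4.4(iv),(v)] in one equivalence. The former is the case of a constant $\ell$. The conclusions of the latter two hold for the same regular map, without the reflexivity and the condition $\operatorname{int}(\mathcal D(y)^*)\ne\emptyset$ required in [4, Theorem 4.4(v)].

The point $\bar y$ has to be excluded from the positivity requirement. For $\mathcal D\equiv\mathbb R^2_+$, the origin is proper in all three senses in the union $A$ of the rays through $(-2,1)$ and $(1,-2)$. A continuous $\ell$ satisfying (2) has $\ell(0)\in\mathbb R^2_+$, and $\ell(0)$ is nonnegative on the sum $(-1,-1)$ of the two directions. Hence $\ell(0)=0$.

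### 4.2 Sharpness of the characterizations

The next theorem determines all moduli which can be guaranteed in Theorem 2.2 in an infinite-dimensional separable Hilbert space. Its lower bound applies even to multipliers chosen for a single set and a single point, without the estimate (8).

**Theorem 4.6.** *Let $Y$ be an infinite-dimensional separable Hilbert space, $\theta$ a modulus, and $\omega\colon(0,\infty)\to(0,\infty)$ nondecreasing. The following statements are equivalent:*

(i) *$\hat\theta(t)=O(\omega(t))$ as $t\downarrow0$.*

(ii) *Whenever $\mathcal D$ is $\Lambda\theta$-continuous for some $\Lambda\ge1$ and $\bar y\in\operatorname{ndGHe}(A,\mathcal D)$, there are $C>0$ and a $C\omega$-continuous map $\ell$ satisfying (2).*

*If* (i) *fails, there are a $9\theta$-continuous ordering map, a bounded closed convex set $A$, an element $\bar y\in A$ and a ball $A_0\subseteq A\setminus\{\bar y\}$ with the following properties. The element $\bar y$ is properly nondominated in all three senses. For no $C$ does $\mathcal D(\cdot)^*\setminus\{0\}$ have a $C\omega$-continuous selection on a nonempty open subset of $A_0$.*

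*Proof.* Since $\hat\theta$ is bounded, (i) gives $\hat\theta\le C\omega$ on $(0,\infty)$ for some $C$. Then (ii) follows from Theorem 4.5 and $\widehat{\Lambda\theta}=\Lambda\hat\theta$.

Let (i) fail, and take $Z,H,F$ from Theorem 3.4. By linear isometries we identify both $Z$ and $\mathbb R\times H$ with $Y$. Put
$$A:=\{(s,v)\mid\|v\|\le s\le4\},\qquad\bar y:=0,\qquad A_0:=\{(3,0)\}+B.$$
Let $\chi(y):=\min\{1,\operatorname{dist}(y,A_0)\}$ and $E(y):=F(y)+\chi(y)B\subseteq H$. Define
$$\mathcal D(y):=\{(s,v)\mid s+\langle u,v\rangle\ge0\text{ for all }u\in E(y)\}.$$
This is a closed convex cone containing $(1,0)$. If it contains $\pm(s,v)$, then $v$ is orthogonal to $F(y)-F(y)$, so $v=0$ and $s=0$. Thus it is pointed.

Since $E(y)$ is bounded, closed and convex, the bipolar theorem gives
$$\mathcal D(y)^*=\{(\tau,\tau u)\mid\tau\ge0,\ u\in E(y)\}.\tag{10}$$
Elements of $\mathcal D(y)^*\cap B$ have $\tau\le1$. By (3), therefore,
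$$\rho(\mathcal D(y),\mathcal D(y'))\le\operatorname{haus}(E(y),E(y'))\le9\theta(\|y-y'\|).$$

Next we show that $0$ is proper. The closed cone $V:=\{(s,v)\mid s\ge-\|v\|/3\}$ contains every $\mathcal D(y)$, because $\emptyset\neq F(y)\subseteq\frac13B$. The triangle inequality gives $A+V\subseteq V$. Hence $V$ contains $A$, $\operatorname{cl}(\operatorname{cone}(M))$ and $T(M,0)$.

Let $y=(s,v)\in V$ with $-y\in\mathcal D(y)$. Then $-y\in V$, that is, $s\le\|v\|/3$. This excludes $\|y-(3,0)\|<2$, so $\chi(y)=1$ and $E(y)\supseteq\frac23B$. It follows that $-s\ge\frac23\|v\|$. Together with $y\in V$ this forces $y=0$. Thus $0$ is nondominated in $V$. By Definition 2.1 and Theorem 4.5(i), it is proper in all three senses.

Finally, let $\ell$ be a $C\omega$-continuous selection of $\mathcal D(\cdot)^*\setminus\{0\}$ on a nonempty open set $O\subseteq A_0$. By (10), $\ell=(\tau,\tau u)$ with $\tau>0$ and $u$ a selection of $F$. As (i) fails, $\omega(t)\to0$ for $t\downarrow0$, so $\tau$ is continuous. After shrinking $O$ we have $\tau\ge\tau_0>0$. Then
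$$\|u(y)-u(y')\|\le2\tau_0^{-1}\|\ell(y)-\ell(y')\|\qquad\text{for all }y,y'\in O,$$
which contradicts Theorem 3.4(iii). □

In this example $A$ is convex, so both sets $S$ of Theorem 4.5 contain $A_0$. The modulus $\hat\theta$ is therefore optimal in all three parts of that theorem. In particular, Lipschitz ordering maps on $\ell_2$ always have multipliers with modulus $O(t\sqrt{\ln(1/t)})$, and no modulus of smaller order can be guaranteed. In finite dimensions one can use the Steiner point instead of Theorem 3.2 and obtain the order $\theta$, but with a constant that depends on the dimension.

Without separability, even continuity can fail. The following example uses the same countability argument as Michael's example of a map with nonclosed values and no continuous selection [10].

**Example 4.7.** Write a nonseparable Hilbert space as $Y=\ell_2(I)\times\mathbb R\times Y'$, where $I\subseteq(0,1]$ has cardinality $\aleph_1$. For $y$ with middle coordinate $s$ let
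$$\mathcal D(y):=\big\{(a,r,0)\mid a\ge0,\ r\ge\|(|s-i|\,a_i)_{i\in I}\|\big\}.$$
This is an ordering map. It is $1$-Lipschitz, as one sees by replacing $r$ with $r+|s-s'|\,\|a\|$.

Let $A:=\{(0,s,0)\mid0\le s\le1\}$ and $\bar y:=0$. Let $e_s$ be the $s$-th unit vector for $s\in I$, and $e_s:=0$ otherwise. Then $\ell(0,s,0):=(e_s,1,0)$ satisfies (2), so $\bar y\in\operatorname{ndGHe}(A,\mathcal D)$.

For each $i\in I$ we have $(e_i,0,0)\in\mathcal D((0,i,0))$. Hence any $\ell$ satisfying (2) has a positive $i$-th coordinate at $(0,i,0)$. A continuous map from the separable set $A\setminus\{0\}$ into $\ell_2(I)$ has only countably many coordinates which do not vanish identically. So no such $\ell$ is continuous on $A\setminus\{0\}$.

### 4.3 Characterizing minimal elements

The same map $\mathcal L$ also scalarizes minimal elements.

**Corollary 4.8.** *Assume* (N) *or* (H), *let $\bar y\in A$, and put $\ell(y):=\mathcal L(\bar y,2\bar y-y)$. Then $\ell$ is regular, and $\bar y$ is a minimal element of $A$ if and only if $\varphi_{\bar y}>0$ on $A\setminus\{\bar y\}$. In this case $\ell(y)\in\mathcal D(\bar y)^\#$ for all $y\in A\setminus\{\bar y\}$.*

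*Proof.* The relation $2\bar y-y\notin\{\bar y\}+\mathcal D(\bar y)$ is equivalent to $\bar y\notin\{y\}+\mathcal D(\bar y)$. Moreover, $\bar y-(2\bar y-y)=y-\bar y$. Now apply Definition 4.1. □

Thus, under (N) or (H), the necessary conditions given in [4, Theorem 4.10] for properly minimal elements hold for all minimal elements, with a multiplier that is regular in $y$ and $\bar y$ jointly.

## References

[1] M.V. Balashov and D. Repovš, "On the splitting problem for selections", *J. Math. Anal. Appl.* 355 (2009) 277–287.

[2] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps", *Geom. Funct. Anal.* 2 (1992) 137–172.

[3] J.W. Daniel, "The continuity of metric projections as functions of the data", *J. Approx. Theory* 12 (1974) 234–239.

[4] G. Eichfelder and T. Gerlach, "Characterization of proper optimal elements with variable ordering structures", Preprint M 14/01, TU Ilmenau (2014). Journal version: *Optimization*, doi 10.1080/02331934.2015.1040793. Statement numbers refer to the preprint.

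[5] G. Eichfelder and T.X.D. Ha, "Optimality conditions for vector optimization problems with variable ordering structures", *Optimization* 62 (2013) 597–627.

[6] G. Eichfelder and R. Kasimbeyli, "Properly optimal elements in vector optimization with variable ordering structures", *J. Global Optim.* 60 (2014) 689–712.

[7] P. Enflo, "On the nonexistence of uniform homeomorphisms between $L_p$-spaces", *Ark. Mat.* 8 (1969) 103–105.

[8] F. García-Castaño, M.Á. Melguizo-Padial and G. Parzanese, "Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization", arXiv:2401.07352.

[9] C. Günther, B. Khazayel, R. Strugariu and C. Tammer, "Bishop-Phelps type scalarization for vector optimization in real topological-linear spaces", arXiv:2410.10026.

[10] E. Michael, "Continuous selections. I", *Ann. of Math.* 63 (1956) 361–382.

[11] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem", *Michigan Math. J.* 36 (1989) 113–134.

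[12] D.W. Walkup and R.J.-B. Wets, "Continuity of some convex-cone-valued mappings", *Proc. Amer. Math. Soc.* 18 (1967) 229–235.

[13] P.L. Yu, "Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives", *J. Optim. Theory Appl.* 14 (1974) 319–377.
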